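# A SHARP COUPON THRESHOLD FOR ESTIMATING YIELD CURVES UNDER ARBITRARY PAYMENT DATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large coupons may be before the discount function can no longer be estimated at the rate of one dimensional regression. We observe $n$ bond prices with Gaussian errors. Maturities fill an interval evenly, payments are nonnegative, and the earlier payments of each bond total at most $\rho$ times its final payment. We find the order of the pointwise minimax risk under the least favourable payment dates, uniformly in $\rho$ and for every Hölder smoothness above one. For discount functions with a Lipschitz derivative, the rate is $n^{-2/5}$ for fixed $\rho<1$ and $n^{-4/13}$ for $\rho=1$. For every $\rho>1$ identification can fail. At $\rho=1$ the same rate holds in supremum norm, with no logarithmic factor. The lower bounds use equal coupons at equal intervals, where the interval varies across bonds and is not bounded away from zero. We also find the exponent of the rate when $\rho>1$ and a bond maturing at $T$ pays equal coupons at the multiples of $T/m$, with $m$ prime.

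*Key words:* Coupon bonds; Grouped data; Identification; Minimax lower bound; Phase transition; Yield curve.

## 1 Introduction

The price of a coupon bond mixes the values of the discount function $d$ at several dates. An error in the curve at one date can therefore be hidden by an opposite error at another. It is natural to ask when this affects the accuracy with which the curve can be recovered.

Linton, Mammen, Nielsen and Tanggaard (1998, 2001), henceforth LMNT, constructed kernel estimators that converge at the rate of one dimensional regression. Their theory requires, among other things, that a power of an integral operator be a contraction. In Section 4.1 of the 1998 paper they express this through the ratio $\rho$ of the earlier payments to the final one. For equal coupons and identically distributed payment dates they report the sufficient condition $\rho<(\sqrt5-1)/2$.

We determine how far a condition of this kind can be pushed when maturities are evenly spread and nothing is assumed about the other dates. The usual rate holds for all schedules if and only if $\rho<1$. More precisely, suppose that the errors are Gaussian and that $d$ has a Lipschitz derivative. Under the least favourable schedule, which may depend on $n$, the minimax root mean squared error at a fixed positive date has order

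$$
\begin{cases}\min\{(1-\rho)^{-3/5}n^{-2/5},\ n^{-4/13}\},&\rho<1,\\ n^{-4/13}+(1-1/\rho)^2,&\rho\ge1.\end{cases}\tag{1}
$$

The constants do not depend on $\rho$, so the transition occupies a window of width $n^{-2/13}$. Above the threshold even very regular schedules behave badly. If every bond pays three equal instalments at $T/3$, $2T/3$ and $T$, the rate is $n^{-1/5+o(1)}$. With five equal instalments at the multiples of $T/5$, the curve is not identified.

Later work has developed the approach in other directions. Koo, La Vecchia and Linton (2021) give limit theory for panels of bonds, Liu and Wu (2021) use adaptive bandwidths, and Filipović, Pelger and Ye (2022) use kernel ridge regression. The same model arises with grouped data [Engle, Granger, Rice and Weiss (1986), Chesher (1997)]. For pooled responses, Wang, Mou, Li and Huang (2020) obtain the usual rate under random and under homogeneous pooling. We know of no earlier rate lower bound for this model beyond the regression bounds of Stone (1980, 1982).

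Several ideas below have precedents. Passing from a stability inequality to a linear estimator is the duality underlying Donoho (1994). The value $\rho=1$ is familiar from the Hale–Silkowski criterion for the stability of difference equations; see Mazanti and Mesquita (2025), who also treat variable delays. That theory concerns long run behaviour without noise. Johnstone and Raimondo (2004) showed how arithmetic can govern rates in deconvolution. Our instalment example uses a functional equation studied by Mora (2008), and adapts a fact about zeros of partial sums of the zeta function due to Borwein, Fee, Ferguson and van der Waall (2007).

Section 2 explains the critical exponent informally. Section 3 defines the model and the estimator, and section 4 states the results. Section 5 discusses their scope. All proofs are in the appendix.

## 2 Bonds with One Coupon

This section is heuristic and is not used in the proofs. With pure discount bonds, a bump of width $h$ and height $h^2$ changes about $nh$ prices. It is undetectable when $nh^5\lesssim1$, which gives the rate $n^{-2/5}$.

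Now let each bond pay one unit at its maturity $T$ and one unit at an earlier date $\tau$. Perturb $d$ by a train $g$ of about $1/h$ bumps with alternating signs, whose heights climb from zero to $h^2$ in steps of $h^3$. We can place $\tau$ on the preceding bump so that $g(\tau)=-g(T)$, unless $T$ is within about $h^{3/2}$ of a peak. Only a fraction $h^{1/2}$ of the prices then move, each by about $h^3$. The perturbation is undetectable when $nh^{13/2}\lesssim1$, which gives $h^2\asymp n^{-4/13}$. We shall prove that no arrangement of any number of coupons is worse in order.

## 3 Estimation from Coupon Bonds

### 3.1 The model

Scale time to $[0,1]$ and divide each price by the final payment of its bond. Then

$$
p_i=B_id+\varepsilon_i,\qquad B_id=d(T_i)+\sum_{j=1}^{m_i-1}b_{ij}d(\tau_{ij}),\qquad i=1,\dots,n.\tag{2}
$$

As in LMNT, payments and dates are known and nonrandom, and may depend on $n$. We call $\{b_{ij},\tau_{ij}\}$ the *schedule*. Write $Bd=(B_1d,\dots,B_nd)^T$, and let $|\cdot|$ be the Euclidean norm.

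Fix $\beta>1$, and let $\bar k$ be the largest integer strictly below $\beta$. Let $\|g\|_H$ be the maximum of $\|g\|_\infty,\dots,\|g^{(\bar k)}\|_\infty$ and the Hölder constant of order $\beta-\bar k$ of $g^{(\bar k)}$. Let $H$ be the space of functions on $[0,1]$ for which this is finite. For fixed $L>0$ and $0<\underline d<1$, put

$$
\mathcal D=\{d:\ d(0)=1,\ d\text{ nonincreasing},\ d(1)\ge\underline d,\ \|d-1\|_H\le L\}.
$$

For a given schedule and $k\in\{0,1\}$, the minimax risk over all estimators is

$$
R_k(s)=\inf_{\widehat\theta}\sup_{d\in\mathcal D}\big(E|\widehat\theta-d^{(k)}(s)|^2\big)^{1/2}.
$$

### 3.2 Linear estimation

We estimate $d^{(k)}(s)$ by $w^Tp$, where $w\in\mathbb R^n$ minimizes the convex criterion

$$
|w|+\sup_{\|g\|_H\le1}|g^{(k)}(s)-w^TBg|.\tag{3}
$$

The two terms control the standard deviation and the bias. We estimate the yield $y(s)=-s^{-1}\log d(s)$ and the forward rate $f(s)=-d'(s)/d(s)$ by substitution, after truncating the estimate of $d(s)$ to $[\underline d,1]$.

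## 4 Asymptotic Properties

**Assumptions**

(A1) The errors are independent $N(0,\sigma^2)$ with $\sigma>0$.

(A2) The maturities lie in $(0,1]$. Every interval $I\subset[0,1]$ of length $|I|\ge n^{-1/2}$ contains between $n|I|/C_0$ and $C_0n|I|$ of them.

(A3) For some $\rho\ge0$ and $0\le\Delta\le1$, we have $b_{ij}\ge0$, $\sum_jb_{ij}\le\rho$ and $0<\tau_{ij}\le T_i-\Delta$.

Condition A2 holds for $T_i=i/n$. It also holds with probability tending to one for a sample from a density bounded above and below. The case $\Delta=0$ leaves the coupon dates unrestricted.

Put

$$
\gamma=\min(\beta,2),\qquad q=1+1/\gamma,\qquad \eta=(1-\rho)_++\Delta,
$$

and define $h_n>0$ by

$$
nh_n^{2\beta+1}(h_n+\eta)^q=1.\tag{4}
$$

Let $\delta_n=h_n$ if $\rho\le1$, and $\delta_n=h_n+1-1/\rho$ if $\rho>1$.

The bounds below hold for $n\ge n_0$. The positive constants $c,C,n_0$ may depend on $\beta,L,\underline d,\sigma,C_0$, and in lower bounds also on $m$ and $s$. Unless we say otherwise, they do not depend on $\rho$, $\Delta$ or the schedule.

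### 4.1 An upper bound for every schedule

**THEOREM 1 [UPPER BOUND].** *Suppose that A1–A3 hold. For all $s\in[0,1]$ and $k\in\{0,1\}$, the estimator defined by (3) has root mean squared error at most $C\delta_n^{\beta-k}$, uniformly over $\mathcal D$.*

No bound on the number of payments is needed. Of A1, the proof uses only that the errors are centered and uncorrelated with variances at most $\sigma^2$.

### 4.2 Matching lower bounds

Fix $m\ge2$. A *level schedule* is specified by a positive spacing function $v$. A bond with maturity $T\ge m\Delta$ pays $\rho/(m-1)$ at each of the dates $T-v(T),\dots,T-(m-1)v(T)$, and pays one at $T$. Any shorter bonds are pure discount bonds. Coupons of size $b$ on a face value of 100 correspond to $\rho=b(m-1)/(100+b)$, as in the example of LMNT.

**THEOREM 2 [LOWER BOUNDS].** *Suppose that A1 and A2 hold, and fix $m\ge2$ and $s\in(0,1]$.*

*(a) There is $\Delta_0=\Delta_0(m,s)>0$ such that, for every $\rho\ge0$, $\Delta\le\Delta_0$ and $n\ge n_0$, some level schedule satisfying A3 has $R_k(s)\ge ch_n^{\beta-k}$ for $k=0,1$.*

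*(b) Let $\rho>1$ and $\Delta=0$. There are a level schedule satisfying A3 and curves $d_0,d_1\in\mathcal D$, with $v,d_0,d_1$ independent of $n$, such that the two curves give the same present value at every maturity, although*

$$
|d_1^{(k)}(s)-d_0^{(k)}(s)|\ge c(1-1/\rho)^{\beta-k},\qquad k=0,1.
$$

**COROLLARY.** *Suppose that A1 and A2 hold, and fix $s\in(0,1]$. If $\Delta=0$, or if $\rho\le1$ and $\Delta\le\Delta_0$, then*

$$
\sup_{\text{schedules satisfying A3}}R_k(s)\asymp\delta_n^{\beta-k},\qquad k=0,1.
$$

*The corresponding risks for $y(s)$ and $f(s)$ have orders $\delta_n^\beta$ and $\delta_n^{\beta-1}$, with constants that may depend on $s$.*

Taking $\beta=2$ and $\Delta=0$ gives (1). At $\rho=1$ and $\Delta=0$, the rate for the discount function is

$$
n^{-\beta^2/(2\beta^2+2\beta+1)}\quad(1<\beta\le2),\qquad\qquad n^{-2\beta/(4\beta+5)}\quad(\beta\ge2).
$$

The formula changes at $\beta=2$ because the information comes from the peaks of a perturbation, and a smoother function cannot have a peak sharper than a parabola.

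### 4.3 Uniform estimation at the threshold

In ordinary regression, passing from a point to the supremum norm costs a power of $\log n$ [Stone (1982)]. At the threshold, the worst case risk incurs no such cost.

**THEOREM 3 [SUPREMUM NORM].** *Suppose that A1 and A2 hold, and let $\rho=1$ and $\Delta=0$.*

*(a) For every schedule satisfying A3 there is a linear estimator with*

$$
\sup_{d\in\mathcal D}E\|\widehat d-d\|_\infty\le Cn^{-\beta/(2\beta+1+q)}.
$$

*(b) For each $m\ge2$ there is a level schedule satisfying A3, with $v$ independent of $n$, under which every estimator has*

$$
\sup_{d\in\mathcal D}E\|\widehat d-d\|_\infty\ge c\,(n\log^{2q}n)^{-\beta/(2\beta+1+q)}.
$$

Part (a) is sharp by Theorem 2(a). Part (b) shows that a single spacing rule is nearly least favourable at all large sample sizes.

### 4.4 Payments spread evenly over the life of the bond

In Theorem 2 the spacing is chosen adversarially, and the first coupon may be deferred. Neither is true of the rule $v(T)=T/m$. In this subsection constants may also depend on $\rho$ and $m$.

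**THEOREM 4 [EVENLY SPREAD PAYMENTS].** *Suppose that A1 and A2 hold. Fix $s\in(0,1]$, $m\ge2$ and $\rho>1$, and take the level schedule with $\Delta=0$ and $v(T)=T/m$. Let $a>0$ solve*

$$
\frac{\rho}{m-1}\sum_{j=1}^{m-1}(j/m)^a=1.
$$

*(a) If $a\le\beta$, then $R_0(s)\le Cn^{-(\beta-a)/(2\beta+1)}$.*

*(b) If $m$ is prime and $a\le\beta$, then $R_0(s)=n^{-(\beta-a)/(2\beta+1)+o(1)}$.*

*(c) If $m$ is prime and $a>\beta$, then $d(s)$ is not identified in $\mathcal D$, even from exact prices at all maturities.*

Equal instalments correspond to $\rho=m-1$. For $m=3$ we get $a=1$. For $m=5$ we get $a>2$, because $1+4+9+16>25$. These are the examples in the introduction.

## 5 Extensions and Conclusions

The upper bounds for $d$ and $d'$ use only a bound on $\|d\|_H$, so they also apply to grouped regression. Suppose that we observe $d(X_{i1})+d(X_{i2})+\varepsilon_i$, that A1 holds, and that the larger covariates of the pairs satisfy A2. This is exactly the critical case. For $\beta=2$ the worst pairing gives the rate $n^{-4/13}$. With groups of three, identification can fail.

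The slow rates require that some bonds pay shortly before maturity. If $\rho$ and $\Delta>0$ are both fixed, as with a semiannual calendar, the usual rate holds for every $\rho$. This is a quantitative form of ordinary curve stripping, and we verify it after the proof of Theorem 1. At $\rho=1$ and $\beta=2$, the Corollary gives the exact cost of a small gap: the effective sample size is $n\Delta^{3/2}$ until $\Delta$ falls to $n^{-2/13}$.

Our results concern the rates attainable in the model of LMNT. We have not shown that their kernel estimators attain the bound of Theorem 1.

## 6 Appendix: Proofs of Theorems

### Preliminaries

From (4) we have $h_n\le n^{-1/(2\beta+1+q)}\le1$. With $x=h_n+\eta\le3$,

$$
n^{-1}\le h_n^3x^q\le h_n^{5/2}x^{3/2+1/\gamma}\le C(h_nx^{1/\gamma})^{5/2}.
$$

Hence

$$
h_n(h_n+\eta)^{1/\gamma}\ge cn^{-2/5}.\tag{5}
$$

We use two standard reductions.

*Duality.* Suppose that $|g^{(k)}(s)|\le\zeta(\|g\|_H+|Bg|)$ for all $g\in H$. By the Hahn–Banach theorem, the functional $(g,Bg)\mapsto g^{(k)}(s)$ extends to $H\times\mathbb R^n$ with the same bound. Its restriction to the second factor is a vector $w$ with

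$$
|w|\le\zeta,\qquad|g^{(k)}(s)-w^TBg|\le\zeta\|g\|_H.
$$

The minimum of (3) is thus at most $2\zeta$, and the estimator has root mean squared error at most $C\zeta$.

*Two points.* Suppose that $g(0)=0$ and $\|g\|_H+|Bg|\le C$. Put $\mu=\frac12\min(L,1-\underline d)$, $d_0(t)=1-\mu t$ and $d_1=d_0+\kappa g$. Choose a constant $\kappa>0$ with $\kappa\|g\|_H\le\mu$ and $\kappa|Bg|\le\sigma$. Then both curves belong to $\mathcal D$. The two laws of the prices have Kullback–Leibler divergence at most $1/2$, and so total variation distance at most $1/2$. Under one of them, any estimator of a functional errs by at least half the difference of its two values with probability at least $1/4$. In particular $R_k(s)\ge c|g^{(k)}(s)|$.

The first lemma is the Landau–Kolmogorov inequality in the form we need.

**LEMMA 1.** *Let $\|g\|_H\le1$ and $\|g\|_\infty\le h^\beta$, with $0<h\le1$. Then $\|g^{(k)}\|_\infty\le Ch^{\beta-k}$ for $k\le\bar k$. There is $C_1=C_1(\beta)\ge1$ such that $\phi=g/h^\beta$ satisfies*

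$$
|\phi(u)-\phi(t)|\le C_1\frac{|u-t|}h,\qquad|\phi(u)-\phi(t)-\phi'(t)(u-t)|\le C_1\Big(\frac{|u-t|}h\Big)^\gamma.\tag{6}
$$

*Proof.* On an interval of length $h$ containing $t$, the Taylor polynomial of degree $\bar k$ at $t$ is bounded by $2h^\beta$. Rescaling the interval and using the equivalence of norms on polynomials gives the derivative bounds. The first part of (6) follows from the case $k=1$. The second follows from the Hölder condition if $\beta\le2$, and from the case $k=2$ otherwise. ∎

### Upper bound

The next lemma shows that a perturbation can hide only along a chain of alternating signs.

**LEMMA 2.** *Assume A2 and A3. Let $\|g\|_H\le1$, $\|g\|_\infty=h^\beta>0$ and $0<\theta\le1/8$. Put $r=\theta h/C_1$ and $\bar\rho=\min(\rho,1)$. There is an integer $K$, with $1\le K\le4/(r+\Delta)$, such that:*

*(i) the set where $|g|\ge(1-4\theta)h^\beta$ has measure at least $Kr$;*

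*(ii) whenever $V\ge1+\bar\rho+\dots+\bar\rho^{K-1}$, $(\rho-1)V\le\theta/2$ and $\xi:=rV^{-1/\gamma}\ge n^{-1/2}$, we have*

$$
|Bg|^2\ge c\,\theta^3nh^{2\beta+1}V^{-q}.
$$

*Proof.* Let $\phi=g/h^\beta$. By (6), $\phi$ varies by at most $\theta$ over a distance $r$. For (ii) it suffices to show that

$$
|B\phi|^2\ge\theta^2n\xi/(4C_0V).\tag{7}
$$

Suppose first that $|\phi(t)|\ge1-3\theta$ for some $t\le r$. Then $\phi$ has constant sign on $[0,r]$, and $|\phi|\ge1-4\theta\ge1/2$ there. Every bond maturing in that interval has $|B_i\phi|\ge1/2$. Since $r\ge\xi$, both (i) and (7) hold with $K=1$.

Otherwise, choose $t_0\le1-r$ with $|\phi(t_0)|\ge1-\theta$. Suppose that $t_l\le1-r$ has been chosen with $A_l=|\phi(t_l)|\ge1-3\theta$, and let $e_l$ be the sign of $\phi(t_l)$. Then $J_l=[t_l-r,t_l+r]$ lies in $[0,1]$, and $e_l\phi\ge1-4\theta$ on $J_l$. Define

$$
A_{l+1}=\max\{(-e_l\phi(t))_+:\ 0\le t\le(t_l+r-\Delta)_+\}.
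$$

If $A_{l+1}<1-3\theta$, stop and set $K=l+1$. If not, let $t_{l+1}$ attain the maximum.

The function $\phi$ has opposite signs on $J_l$ and $J_{l+1}$, so $J_{l+1}$ lies strictly to the left of $J_l$. Thus

$$
t_l-t_{l+1}\ge\max(2r,\Delta-r)\ge(r+\Delta)/2.
$$

This gives the bound on $K$, and the disjoint intervals $J_l$ give (i).

For (ii), let $W_l=[t_l,t_l+\xi]$ if $e_l\phi'(t_l)\ge0$, and $W_l=[t_l-\xi,t_l]$ otherwise. On $W_l\subset J_l$, (6) gives

$$
e_l\phi\ge A_l-C_1(\xi/h)^\gamma\ge A_l-\theta/V.
$$

A bond maturing in $W_l$ has $e_l\phi\ge-A_{l+1}$ at all its coupon dates. Therefore

$$
e_lB_i\phi\ge A_l-\rho A_{l+1}-\theta/V\ge A_l-\bar\rho A_{l+1}-3\theta/(2V).
$$

Let $x_l$ be the average of $e_lB_i\phi$ over these bonds. Multiplying by $\bar\rho^{\,l}$ and telescoping gives

$$
\sum_{l<K}\bar\rho^{\,l}x_l\ge A_0-\bar\rho^KA_K-3\theta/2\ge\theta/2.
$$

On the other hand $\sum_{l<K}\bar\rho^{\,2l}\le V$. By A2 and disjointness, $\sum_lx_l^2\le C_0|B\phi|^2/(n\xi)$. The Cauchy–Schwarz inequality now gives (7). ∎

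**PROOF OF THEOREM 1.** By duality it suffices to show that

$$
\|g^{(k)}\|_\infty\le C\delta_n^{\beta-k}(\|g\|_H+|Bg|),\qquad g\in H,\quad k\le\bar k.\tag{8}
$$

Normalize so that $\|g\|_H+|Bg|=1$, and write $\|g\|_\infty=h^\beta$. By Lemma 1 we need only show that $h<D\delta_n$ for a large constant $D\ge2$.

Suppose that $h\ge D\delta_n$. Since $h\le1$, this forces $\rho\le2$ and $\rho-1\le2h/D$. Apply Lemma 2 with $\theta=1/8$. The sum $S=\sum_{l<K}\bar\rho^{\,l}$ satisfies $S(h+\Delta)\le32C_1$ and $S(1-\bar\rho)\le1$. We may therefore take $V=33C_1/(h+\eta)$.

For large $D$ we have $(\rho-1)V\le66C_1/D\le\theta/2$. For large $n$, (5) gives $\xi\ge n^{-1/2}$. Hence

$$
1\ge|Bg|^2\ge cnh^{2\beta+1}(h+\eta)^q\ge cD^{2\beta+1},
$$

with $c$ independent of $D$. This is false for large $D$. ∎

*The case of a fixed gap.* For fixed $\Delta>0$ and $\rho\le1$, the claim in section 5 is part of Theorem 1. Let $\rho>1$, and allow constants to depend on $\rho$ and $\Delta$. Normalize $g$ as above and suppose that $h\ge n^{-1/(2\beta+1)}$.

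Start at a maximizer $t$ of $|g|$. As long as some $u\le t-\Delta/2$ has $|g(u)|>|g(t)|/(4\rho)$, replace $t$ by $u$. After at most $2/\Delta$ moves we stop, with $|g(t)|\ge ch^\beta$. By (6), for a small constant $c'\le\Delta/2$, all bonds with $|T_i-t|\le c'h$ have $|B_ig|\ge|g(t)|/4$. Thus $nh^{2\beta+1}\le C$, and duality gives the usual rate.

### Lower bounds

Put $M=m-1$. We need a sign pattern in which all $M$ equally spaced coupons can oppose the final payment.

**LEMMA 3.** *There are an integer $P$ and a $P$-periodic map $\chi:\mathbb Z\to\{-1,1\}$, with $\chi(0)=1$, such that each $l$ admits $r_l\in\{1,\dots,P\}$ with $\chi(l-jr_l)=-\chi(l)$ for $j=1,\dots,M$.*

*Proof.* For a large integer $S$, let $Q=MS$ and $P=(M+1)Q+1$. If $1\le j\le M$ and $Q<r\le Q+S$, then $jr\in(jQ,(j+1)Q]$. These products are therefore distinct and nonzero modulo $P$.

Assign independent fair signs to the residues. Given $\chi(l)$, the $S$ candidates for $r_l$ succeed independently, each with probability $2^{-M}$. The probability that some residue has no successful candidate is at most $P(1-2^{-M})^S$, which is below one for large $S$. Finally, reverse all signs if $\chi(0)=-1$. ∎

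Define

$$
\psi(u)=(1-|2u|^\gamma)_+^{\bar k+2},\qquad\bar\psi(u)=\frac1M\sum_{j=1}^M\psi\big((1-j/M)u\big).
$$

The function $\psi$ has Hölder smoothness $\beta$ on $\mathbb R$, and $\psi(-1/4)$ and $\psi'(-1/4)$ are positive. Each summand in $\bar\psi(u)$ is at least $\psi(u)$, and the last equals one. So for $|u|\le1/2$,

$$
1\ge\bar\psi(u)\ge\psi(u)+\frac{1-\psi(u)}M\ge\max\Big\{\psi(u)+\frac{|2u|^\gamma}M,\ \frac1M\Big\}.\tag{9}
$$

**LEMMA 4.** *Assume A2. Let $0<h\le\min(\lambda,1)$, and let $N\ge1$ be an integer with $(1-\rho)N\le2$. For $z_0\in\mathbb R$, put $z_l=z_0+l\lambda$, $\alpha_l=(1-|l|/N)_+$ and*

$$
g(t)=h^\beta\sum_{l\in\mathbb Z}\chi(l)\,\alpha_l\,\psi\big((t-z_l)/h\big),\qquad t\in\mathbb R.
$$

*Then $\|g\|_H\le C$. There is a function $v$ with values in $[\lambda-h/2,(P+1)\lambda]$, chosen without reference to the sample, such that $\pi(T)=g(T)+\frac\rho M\sum_{j=1}^Mg(T-jv(T))$ satisfies*

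$$
\sum_i\pi(T_i)^2\le Cnh^{2\beta+1}N^{-q}\qquad\text{whenever }hN^{-1/\gamma}\ge n^{-1/2}.
$$

*Proof.* The norm bound follows by scaling, since the bumps do not overlap.

Call $T$ active if $T=z_l+uh$ with $|u|<1/2$ and $-N<l<N+MP$. If $T$ is not active, take $v(T)=P\lambda$. Every term of $\pi(T)$ is then zero.

For active $T$, consider the continuous function

$$
G(v)=\chi(l)h^{-\beta}\Big\{g(T)+\frac\rho M\sum_{j=1}^Mg(T-jv)\Big\}.
$$

Periodicity gives $G(P\lambda)\ge0$. At $v_-=r_l\lambda+uh/M$, the coupon dates are $z_{l-jr_l}+(1-j/M)uh$. With $\epsilon=(MP+2)/N$ we have $\rho\alpha_{l-jr_l}\ge\alpha_l-\epsilon$. Hence, by Lemma 3 and (9),

$$
G(v_-)\le\alpha_l\psi(u)-(\alpha_l-\epsilon)\bar\psi(u)\le\epsilon-\alpha_l|2u|^\gamma/M.
$$

If $G(v_-)\ge0$, take $v(T)=v_-$. Otherwise take a zero of $G$ between $v_-$ and $P\lambda$. In both cases

$$
|\pi(T)|\le h^\beta\big(\epsilon-\alpha_l|2u|^\gamma/M\big)_+.
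$$

Thus $|\pi|\le Ch^\beta/N$. Moreover, $\pi$ vanishes outside intervals centered at $z_l$, $-N<l<N+MP$, of lengths $Ch\max(N-|l|,1)^{-1/\gamma}$. We may take $C\ge1$, so that each has length at least $n^{-1/2}$. Since $\gamma>1$, their total length is at most $ChN^{1-1/\gamma}$. By A2 they contain at most $CnhN^{1-1/\gamma}$ maturities, which proves the claim. ∎

**PROOF OF THEOREM 2.** (a) Apply Lemma 4 with

$$
h=h_n,\qquad\lambda=h+\Delta,\qquad z_0=s+h/4,\qquad N=\Big\lceil\frac s{4(h+\eta)}\Big\rceil.
$$

Then $(1-\rho)N\le2$ and $N\asymp1/(h+\eta)$. By (5), $hN^{-1/\gamma}\ge n^{-1/2}$ for large $n$.

Choose $\Delta_0$ and $n_0$ so that $M(P+1)\lambda<s/2$. Then $g$ vanishes on $[0,s/2]$. For $T\ge s/2$ use the spacing from Lemma 4, which is at least $\Delta$ and gives positive dates. For $m\Delta\le T<s/2$ take $v(T)=T/m$. This schedule satisfies A3, and by (4),

$$
|Bg|^2\le Cnh^{2\beta+1}(h+\eta)^q=C.
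$$

Since $g^{(k)}(s)=h^{\beta-k}\psi^{(k)}(-1/4)$, the two point reduction proves (a).

(b) We first record a criterion for membership of $H$.

$(*)$ *Suppose that $g(0)=0$, that $|g^{(k)}(t)|\le Ct^{\beta-k}$ for $t>0$ and $k\le\bar k$, and that $g^{(\bar k)}$ has Hölder constant at most $C$ on each $[t/2,t]$. Then $\|g\|_H\le C'$.*

Indeed, the derivatives extend continuously by zero to the origin. For $u<t/2$ we have $|g^{(\bar k)}(t)-g^{(\bar k)}(u)|\le2Ct^{\beta-\bar k}\le4C(t-u)^{\beta-\bar k}$.

Let $\Psi(x)=\sum_l\chi(l)\psi(x-l)$, and let $\omega=D\rho/(\rho-1)$ for a large constant $D\ge2M(P+1)$. Put $g(0)=0$ and

$$
g(t)=(t/\omega)^\beta\,\Psi\big(\omega\log(t/s)-1/4\big).
$$

On $[t/2,t]$, the second factor has $k$th derivative $O((\omega/t)^k)$, and its $\bar k$th derivative has Hölder constant $O((\omega/t)^\beta)$. So $(*)$ gives $\|g\|_H\le C$, uniformly in $\omega\ge1$.

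Fix $T\in(0,1]$ and write $x=\omega\log(T/s)-1/4=l+u$, with $l$ an integer and $|u|\le1/2$. Consider spacings $Tz/\omega$ with $1/2\le z\le P+1$. All dates are then at least $T/2$. The present value of the bond under $g$, multiplied by $\chi(l)(\omega/T)^\beta$, equals

$$
G(z)=\chi(l)\Big\{\Psi(x)+\frac\rho M\sum_{j=1}^M(1-jz/\omega)^\beta\,\Psi\big(x+\omega\log(1-jz/\omega)\big)\Big\}.
$$

Since $\Psi$ is bounded and Lipschitz, this differs by at most $C\rho/\omega=C(\rho-1)/D$ from

$$
G_0(z)=\chi(l)\Big\{\Psi(x)+\frac\rho M\sum_{j=1}^M\Psi(x-jz)\Big\}.
$$

By Lemma 3 and (9),

$$
G_0(P+u/M)=\psi(u)+\rho\bar\psi(u)\ge\frac\rho M,\qquad G_0(r_l+u/M)=\psi(u)-\rho\bar\psi(u)\le-\frac{\rho-1}M.
$$

For large $D$ the function $G$ therefore changes sign. Take $v(T)=Tz/\omega$ at a zero $z$. Then $g$ has present value zero at every maturity, while $g^{(k)}(s)\ge(s/\omega)^{\beta-k}\psi^{(k)}(-1/4)$ for $k=0,1$. The curves $d_0,d_1$ of the two point reduction prove (b). ∎

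**PROOF OF THE COROLLARY.** The assertion about $R_k$ follows from Theorems 1 and 2. The upper bounds for $y$ and $f$ follow by substitution, since $d\ge\underline d$ and $|d'|\le L$. In both constructions above, $g(s)$ and $g'(s)$ are positive. The two yields differ by at least $\kappa g(s)/s$, and the two forward rates differ by

$$
\frac{\kappa\{\mu g(s)+d_0(s)g'(s)\}}{d_0(s)d_1(s)}\ge\kappa g'(s).
$$

The two point reduction completes the proof. ∎

### Supremum norm

**PROOF OF THEOREM 3.** (a) Here $h_n=n^{-1/(2\beta+1+q)}$. Let $\|\cdot\|_\nu$ be the norm of $L_\nu[0,1]$. We first show that, for $2\le\nu\le\log n$ and all $g\in H$,

$$
\|g\|_\infty\le\|g\|_\nu+C\,\frac{\log\nu}\nu\,h_n^\beta\,(\|g\|_H+|Bg|).\tag{10}
$$

Normalize so that $\|g\|_H+|Bg|=1$, and write $\|g\|_\infty=h^\beta$. By (8), $h\le Ch_n$. If $h\le h_n/\nu$, then (10) is immediate.

Otherwise apply Lemma 2 with $\theta=1/(4\nu)$ and $V=K$. We have $r\ge ch_n/\nu^2$ and $K\le4/r$. By (5), for large $n$,

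$$
\xi\ge cr^q\ge cn^{-2/5}(\log n)^{-4}\ge n^{-1/2}.
$$

Part (ii) of the lemma and $|Bg|\le1$ give

$$
(Kr)^q\ge c\,\theta^{3+q}(h/h_n)^{2\beta+1+q}.
$$

Hence $Kr\ge\nu^{-C}$. By part (i),

$$
\|g\|_\nu\ge(1-1/\nu)\,\nu^{-C/\nu}h^\beta\ge\Big(1-C\frac{\log\nu}\nu\Big)h^\beta.
$$

Together with $h\le Ch_n$, this proves (10).

We now improve an initial estimator repeatedly, doubling $\nu$ at each step. Divide $[0,1]$ into $n$ equal cells. Each estimator will be constant on cells, and is specified by its values at their right endpoints $s$. Let $\widehat d_1(s)$ be the estimator of Theorem 1, and write

$$
E_j=\sup_{d\in\mathcal D}E\|\widehat d_j-d\|_{2^j}.
$$

Then $E_1\le Ch_n^\beta+L/n$.

Let $\nu=2^j\le\log n$ and $\zeta_j=Cj2^{-j}h_n^\beta$. By (10), we can apply the Hahn–Banach theorem to $(g,g,Bg)\mapsto g(s)$ in $L_\nu\times H\times\mathbb R^n$, with the norm $\|g_1\|_\nu+\zeta_j(\|g_2\|_H+|z|)$. We obtain a functional $\Lambda_s$ on $L_\nu$ of norm at most one, and a vector $w_s$ with $|w_s|\le\zeta_j$, such that

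$$
|g(s)-\Lambda_sg-w_s^TBg|\le\zeta_j\|g\|_H,\qquad g\in H.
$$

Define $\widehat d_{j+1}(s)=\Lambda_s\widehat d_j+w_s^Tp$. Throughout the cell ending at $s$,

$$
|\widehat d_{j+1}-d|\le\|\widehat d_j-d\|_\nu+(L+1)\zeta_j+L/n+|w_s^T\varepsilon|.
$$

Gaussian moments give $(E|w_s^T\varepsilon|^{2\nu})^{1/(2\nu)}\le C\sqrt\nu\,\zeta_j$. Taking $L_{2\nu}$ norms and then expectations, we find

$$
E_{j+1}\le E_j+Cj2^{-j/2}h_n^\beta+L/n.
$$

Stop at the first $J$ with $2^J\ge\log n$. Since $\sum_jj2^{-j/2}<\infty$ and $J/n\le n^{-1/2}\le h_n^\beta$, we have $E_J\le Ch_n^\beta$.

A function that is constant on cells satisfies $\|\cdot\|_\infty\le n^{1/2^J}\|\cdot\|_{2^J}\le3\|\cdot\|_{2^J}$. Since $d$ is uniformly within $L/n$ of such a function, $\widehat d_J$ has the required risk.

(b) Partition $(0,1]$ into blocks $I_j=(1/(j+1),1/j]$. For each large $j$, apply Lemma 4 with $h=\lambda=2^{-j}$, with $z_0$ the midpoint of $I_j$, and with $N=\lfloor2^j|I_j|/4\rfloor$. The resulting function $g_j$ is supported in the middle half of $I_j$.

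For $T$ in the last three quarters of $I_j$, use the spacing from the lemma. For large $j$ all payments then fall in $I_j$. For every remaining $T$, choose $v(T)>0$ so small that all payments fall in the block containing $T$. This defines $v$ independently of $n$, and each $B_ig_j$ is either $\pi(T_i)$ or zero.

Given $n$, choose $j$ with $2^{-j}\asymp(n\log^{2q}n)^{-1/(2\beta+1+q)}$. Since $q/(2\beta+1+q)<2/5$, we have $hN^{-1/\gamma}\ge h^q\ge n^{-1/2}$ for large $n$. Hence

$$
|Bg_j|^2\le Cn\,2^{-j(2\beta+1+q)}j^{2q}\le C.
$$

As $g_j(z_0)=2^{-j\beta}$, the two point reduction proves (b). ∎

### Evenly spread payments

**PROOF OF THEOREM 4.** Put $b=\rho/M$ and $h=n^{-1/(2\beta+1)}$. Sums run over $j=1,\dots,M$.

(a) Let $\|g\|_H+|Bg|\le1$ and $G(T)=g(T)+b\sum_jg(jT/m)$. Then $\|G\|_H\le1+\rho$ and $\sum_iG(T_i)^2\le1$. Applying (8) for pure discount bonds to $G$ gives $\|G^{(k)}\|_\infty\le Ch^{\beta-k}$ for $k\le\bar k$.

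Now $G^{(k)}(0)=g^{(k)}(0)\{1+b\sum_j(j/m)^k\}$, so $|g^{(k)}(0)|\le Ch^{\beta-k}$. By Taylor's theorem there is $C_2$ such that $|g|\le C_2h^\beta$ on $[0,h]$ and $\|G\|_\infty\le C_2h^\beta$. Define

$$
U(T)=T^{-a}\big\{|g(T)|+C_2h^\beta/(\rho-1)\big\}.
$$

The definition of $G$ gives

$$
U(T)\le\sum_jb(j/m)^a\,U(jT/m),
$$

and the weights on the right sum to one. The smallest maximizer of $U$ on $[h/m,1]$ must therefore lie in $[h/m,h]$, where $U\le Ch^{\beta-a}$. Thus $\|g\|_\infty\le Ch^{\beta-a}$, and duality proves (a).

(b) and (c). Let $F(z)=1+b\sum_j(j/m)^z$ for complex $z$. By the triangle inequality, its zeros have real part at most $a$.

The logarithms of the primes are rationally independent, and $m$ is prime. Kronecker's theorem therefore gives real numbers $x_l$ with $m^{\mathrm ix_l}\to-1$ and $j^{\mathrm ix_l}\to1$ for all $j<m$. Then $F(z+\mathrm ix_l)$ converges locally uniformly to $1-b\sum_j(j/m)^z$, which is nonconstant and vanishes at $a$. By Hurwitz's theorem, $F$ has zeros $z$ whose real part $a'$ is arbitrarily close to $a$.

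For such a zero, put $u(t)=\operatorname{Re}\{(t/s)^z\}$. Then $u(s)=1$, and $u(T)+b\sum_ju(jT/m)=0$ for all $T>0$.

If $a>\beta$, choose $a'>\beta$. With $u(0)=0$, criterion $(*)$ gives $u\in H$. For small $\kappa$, the curves $d_0$ and $d_0+\kappa u$ prove (c).

If $a\le\beta$, let $\vartheta$ be a smooth function equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put

$$
g(t)=h^{\beta-a'}\vartheta(t/h)\,u(t).
$$

Since $a'\le\beta$ and $g$ vanishes for $t\le h$, we have $|g^{(k)}(t)|\le Ct^{\beta-k}$ for $k\le\bar k+1$, with $C$ depending on $z$. So $\|g\|_H\le C$ by $(*)$.

Moreover $B_ig=0$ when $T_i\ge2mh$, and $|B_ig|\le Ch^\beta$ otherwise. By A2, $|Bg|^2\le Cnh^{2\beta+1}=C$. The two point reduction gives $R_0(s)\ge ch^{\beta-a'}$ for large $n$. Since $a'$ can be arbitrarily close to $a$, this and (a) prove (b). ∎

## REFERENCES

Borwein, P., Fee, G., Ferguson, R. and van der Waall, A. (2007). Zeros of partial sums of the Riemann zeta function. Experimental Mathematics 16, 21-40.

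Chesher, A. (1997). Diet revealed?: Semiparametric estimation of nutrient intake-age relationships. Journal of the Royal Statistical Society, Series A 160, 389-428.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. Annals of Statistics 22, 238-270.

Engle, R. F., Granger, C. W. J., Rice, J. and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. Journal of the American Statistical Association 81, 310-320.

Filipović, D., Pelger, M. and Ye, Y. (2022). Stripping the discount curve: a robust machine learning approach. Swiss Finance Institute Research Paper 22-24.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. Annals of Statistics 32, 1781-1804.

Koo, B., La Vecchia, D. and Linton, O. (2021). Estimation of a nonparametric model for bond prices from cross-section and time series information. Journal of Econometrics 220, 562-588.

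Linton, O., Mammen, E., Nielsen, J. and Tanggaard, C. (1998). Estimating yield curves by kernel smoothing methods. Cowles Foundation Discussion Paper 1205.

Linton, O., Mammen, E., Nielsen, J. P. and Tanggaard, C. (2001). Yield curve estimation by kernel smoothing methods. Journal of Econometrics 105, 185-223.

Liu, Y. and Wu, J. C. (2021). Reconstructing the yield curve. Journal of Financial Economics 142, 1395-1425.

Mazanti, G. and Mesquita, J. G. (2025). Well-posedness and asymptotic behavior of difference equations with a time-dependent delay and applications. arXiv:2505.03301.

Mora, G. (2008). A note on the functional equation $F(z)+F(2z)+\cdots+F(nz)=0$. Journal of Mathematical Analysis and Applications 340, 466-475.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. Annals of Statistics 8, 1348-1360.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. Annals of Statistics 10, 1040-1053.

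Wang, D., Mou, X., Li, X. and Huang, X. (2020). Local polynomial regression for pooled response data. arXiv:2001.00915.
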